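# A Signal-Strength Threshold for Oracle-Rate Sparse Covariance Estimation From Higher-Order Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Covariance sketching replaces $n$ samples of dimension $d$ by $m$ measurements. We ask when a well-conditioned $s$-sparse Gaussian covariance matrix can still be estimated at the full-data oracle rate $\sqrt{s/n}$. We consider nonadaptive measurements of order $q$, which are sums of terms that each involve at most $q$ samples. Quadratic measurements have order one. The terms may be bounded-degree polynomials evaluated with infinite precision, or arbitrary functions accumulated in registers of logarithmic length. Suppose that $n\ge d$, that $s\ge 2d$, that $s\log(nd)\lesssim m\le d^2$, and that the minimum signal strength $\theta$ satisfies $n^{-1/2}\ll\theta\lesssim\sqrt{d/s}/\log(nd)$. For each fixed $q\ge2$, we prove that the condition $n\theta^2\gtrsim(d^2/m)^{1/(q-1)}$ is necessary and sufficient for the oracle rate, up to logarithmic factors. Necessity holds even if the support is known, and sufficiency is shown by an explicit polynomial scheme. The converse rests on a dimension-free inequality: any $m$ polynomials of bounded degree, observed exactly, retain only $\mathcal O(m\log 2m)$ units of Fisher information about the mean of a standard Gaussian vector.**

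## I. Introduction

Compressed sensing recovers a sparse object from few measurements [2]. In many acquisition systems, the object is a statistic of a random process, and the measurements are accumulated from finitely many realizations. The measured quantity is then sparse only in expectation. Its dense sampling error is mixed into every measurement, an effect known for linear measurements as noise folding [3].

The covariance matrix is the main example. Let $\boldsymbol x_1,\dots,\boldsymbol x_n\in\mathbb R^d$ be samples whose covariance $\boldsymbol\Sigma^\star$ has $s$ nonzero entries, and let $\boldsymbol S=\frac1n\sum_t\boldsymbol x_t\boldsymbol x_t^\top$. An oracle that restricts $\boldsymbol S$ to the true support has Frobenius error of order $\sqrt{s/n}$, which we call the oracle rate. Nonconvex penalized estimators attain it without knowing the support, once the nonzero entries exceed a multiple of $\sqrt{\log d/n}$ [4]. It is natural to ask whether this guarantee survives compression.

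Chen, Chi and Goldsmith [5] and Dasarathy *et al.* [6] showed that a sparse matrix can be recovered from few quadratic or bilinear measurements. Wang and Zhao [1] pursued an oracle guarantee for the measurements $\boldsymbol a_i^\top\boldsymbol S\boldsymbol a_i$, and asked how well the sensing vectors can be designed. They state the rate $\sqrt{s/(mn)}$. Since all measurements are computed from the same $n$ samples, the best possible worst-case rate is $\sqrt{s/n}$; see Remark 6.

Existing converses mostly count bits. Dagan and Shamir [7] proved memory and communication lower bounds for detecting weak correlations, and [8], [9] treat other planted problems. Barnes, Han and Özgür [10] bounded the Fisher information of a message by its length. These results do not cover real-valued measurements, or measurements that couple all pairs or tuples of samples. Hsieh *et al.* [11] proved indistinguishability results for exact polynomial statistics, restricted to symmetric polynomials and subgraph counts.

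In this paper, we study the design question over a class that contains all quadratic measurements, higher moments and polynomial $U$-statistics of bounded degree. The deciding parameter is the *order* $q$, the number of samples that may appear in one term. Under the assumptions of Section IV, with $n\ge d$, measurements of order $q$ retain at most a fraction

$$
\min\Big\{1,\ \frac{m}{d^2}\,(1+n\theta^2)^{q-1}\Big\}
$$

of the effective sample size for an entry of size $\theta$, up to logarithmic factors. Raising the degree to any larger constant does not change this exponent. For $q\ge2$ and $m\gtrsim s\log(nd)$, a matching scheme identifies the signal strength at which the oracle rate becomes attainable.

The converse has two parts. The first bounds the information in exact polynomial values, with no condition on the coefficients or the dimension. The second simulates every location of a strong correlation from one common collection of roughly $m(1+n\theta^2)^{q-1}$ measurements. All proofs are given in the appendices.

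## II. Measurement Model and Estimation Problem

### A. Measurements of Order $q$

**Definition 1.** A measurement scheme has *order* $q$ if

$$
y_a=\sum_{T\subseteq\{1,\dots,n\},\ |T|\le q}h_{a,T}\big((\boldsymbol x_t)_{t\in T}\big),\qquad a=1,\dots,m. \tag{1}
$$

The kernels $h_{a,T}$ may be random. They are independent of the data and known to the estimator.

Quadratic measurements have order one and degree two, even if the sensing vectors vary with $t$. A polynomial of degree $q$ in the entries of $\boldsymbol S$ has order $q$ and degree $2q$. We omit measurement noise, since independent noise cannot invalidate a lower bound.

### B. The Parameter Class

Let $\mathcal C(s,\theta)$ consist of the matrices $\boldsymbol I\preceq\boldsymbol\Sigma\preceq4\boldsymbol I$ with at most $s$ nonzero entries, each of modulus at least $\theta$. Define

$$
\gamma=n\theta^2,\qquad R=\frac{d\min\{n,d\}}{m},\qquad \ell=\log(nd).
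$$

Thus $\gamma$ is the signal-to-noise ratio of the weakest entry, and $R$ is the compression ratio relative to the degrees of freedom of $\boldsymbol S$. We write $|\boldsymbol\Sigma|$ for the entrywise modulus and $\boldsymbol S^{\circ q}$ for the entrywise power. The letters $c,C$ denote positive absolute constants that may change from line to line.

## III. Recovery Algorithm

### A. The CountSketch Framework

We use the following guarantee [12]. For $k\ge1$ and $\beta\in(0,1/2)$, there is a random linear map $\mathcal L$ on $\mathbb R^N$ with at most $Ck\log(N/\beta)$ outputs and a coordinatewise median decoder. For every fixed $\boldsymbol v$, with probability at least $1-\beta$, the decoded vector satisfies

$$
\|\hat{\boldsymbol v}-\boldsymbol v\|_\infty\le k^{-1/2}\min_{\|\boldsymbol v'\|_0\le k}\|\boldsymbol v-\boldsymbol v'\|_2. \tag{2}
$$

Take $N=d^2$, $\beta=(nd)^{-3}$ and $k=\lfloor cm/\ell\rfloor$, so that $\mathcal L$ has at most $m/2$ outputs.

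### B. The Power Sketch

We sketch an entrywise power of $\boldsymbol S$. The use of powers to separate strong correlations from weak ones follows Valiant [13]. Let $q'$ be the largest odd integer not exceeding $q$, and set

$$
\varepsilon=C\sqrt{\ell/n},\qquad \kappa=d/\sqrt k,\qquad \lambda=\varepsilon\kappa^{1/q}.
$$

**Algorithm 1: Estimation from the power sketch.**

> **Input:** $\boldsymbol y=\big(\mathcal L(\boldsymbol S^{\circ q}),\mathcal L(\boldsymbol S^{\circ q'})\big)$ and $\lambda$.
>
> Decode the two parts of $\boldsymbol y$ into matrices $\boldsymbol V$ and $\boldsymbol V'$.
>
> **Output:** $\hat\Sigma_{ij}=\operatorname{sign}(V'_{ij})\,\min\{4,|V_{ij}|^{1/q}\}\,\mathbf 1\{|V_{ij}|>2\lambda^q\}$.

These measurements have order $q$ and degree $2q$. Their purpose is to show that the lower bound is attained. For $q\ge2$, we do not claim that they can be formed in one pass with memory $m$.

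## IV. Statistical Analysis

### A. Assumptions

**Assumption 2.** *The samples are i.i.d. $\mathcal N(\boldsymbol 0,\boldsymbol\Sigma^\star)$ with $\boldsymbol\Sigma^\star\in\mathcal C(s,\theta)$, where $d\ge10$ and $2d\le s\le d^2$.*

**Assumption 3.** *One of the following holds:*

- *The kernels are real polynomials of degree at most $D$, and (1) is observed exactly. In this case, set $w=D^9\ell$.*
- *The kernels are arbitrary measurable integer-valued functions, and (1) is stored modulo $2^w$ for an integer $w\ge1$.*

Some restriction of this kind is needed, because unrestricted kernels can interleave all digits of the data into one real number. The second case covers fixed-point accumulation of arbitrary features.

**Assumption 4.** *The signal strength satisfies $0<\theta\le c\,\ell^{-1}\sqrt{d/s}$.*

A member of $\mathcal C(s,\theta)$ with exactly $s$ nonzero entries has $s\theta^2\le16d$. Assumption 4 therefore covers the feasible range up to a logarithmic factor.

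### B. Statistical Guarantees and Consequences

**Theorem 5 (Lower Bound).** *Suppose Assumptions 2–4 hold. For every scheme of order $q\ge1$ and every estimator,*

$$
\sup_{\boldsymbol\Sigma^\star\in\mathcal C(s,\theta)}\mathbb E\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma^\star\|_{\rm F}^2\ \ge\ \frac{cs}{n}\min\left\{\gamma,\ \max\left(1,\ \frac{R}{w\,[C\ell(1+\gamma)]^{q-1}}\right)\right\}. \tag{3}
$$

*This remains true if the estimator is given the support and signs of $\boldsymbol\Sigma^\star$, and if the target is $|\boldsymbol\Sigma^\star|$.*

*Remark 6.* Take $q=1$, $D=2$, $n\ge d$ and $\theta^2=d^2/(mn)$, with $n$ large enough for Assumption 4. Then (3) is at least $csd^2/(mn\ell)$ for every choice of sensing vectors. For large $d$, the class satisfies the eigenvalue and signal-strength assumptions of [1]. Hence the rate in [1, Corollary 12] cannot hold uniformly in mean square when the measurements share their samples.

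**Theorem 7 (Upper Bound).** *Suppose Assumption 2 holds, $n\ge\ell$ and $Cs\ell\le m\le d^2$. Algorithm 1 satisfies*

$$
\mathbb E\big\||\hat{\boldsymbol\Sigma}|-|\boldsymbol\Sigma^\star|\big\|_{\rm F}^2\le\frac{Cs}{n}(1+\Delta),\qquad \Delta=\frac{(C\ell)^{q+1}d^2}{m\,\gamma^{q-1}}. \tag{4}
$$

*The same bound holds for $\mathbb E\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma^\star\|_{\rm F}^2$ if $q$ is odd or $\Delta\le1$.*

Comparing (3) and (4) gives the following two results.

**Corollary 8 (Oracle Threshold).** *Suppose Assumptions 2–4 hold, $q\ge2$, $n\ge d$ and $Cs\ell\le m\le d^2$.*

1. *If $(n\theta^2)^{q-1}\ge(C\ell)^{q+1}d^2/m$, then Algorithm 1 has mean squared error at most $Cs/n$ on $\mathcal C(s,\theta)$.*
2. *Let $A\ge1$ and $n\theta^2\ge CA$. If some scheme of order $q$ has mean squared error at most $As/n$ on $\mathcal C(s,\theta)$, then*

$$
(n\theta^2)^{q-1}\ge\frac{c}{Aw(C\ell)^{q-1}}\cdot\frac{d^2}{m}.
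$$

**Corollary 9 (Optimal Rate).** *Fix $q\ge1$ and $D\ge2q$. Suppose Assumptions 2 and 4 hold, $n\ge d$, $Cs\ell\le m\le d^2$ and $\gamma\ge R^{1/q}$. Over polynomial schemes of order $q$ and degree at most $D$, the minimax mean squared error for $|\boldsymbol\Sigma^\star|$ is*

$$
\frac sn\max\Big\{1,\ \frac{d^2}{m(n\theta^2)^{q-1}}\Big\},
$$

*up to powers of $\ell$ and constants depending on $q,D$. For odd $q$, the same holds for $\boldsymbol\Sigma^\star$.*

For example, let $s$ and $m$ be nearly linear in $d$, let $n\ge d$ be polynomial in $d$, and let $w$ be polylogarithmic. Within the range of Assumption 4, the oracle threshold is about $\sqrt{d/n}$ at order two and $d^{1/4}/\sqrt n$ at order three. At the classical signal level $\theta=C\sqrt{\ell/n}$, order $\Omega(\log d/\log\log d)$ is necessary and order $\mathcal O(\log d)$ is sufficient.

The infinite-precision case of Theorem 5 relies on the next result, which is not specific to covariance matrices.

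**Theorem 10 (Information in Exact Polynomial Measurements).** *Let $\boldsymbol Z\sim\mathcal N(\boldsymbol 0,\boldsymbol I_N)$, and let $F:\mathbb R^N\to\mathbb R^m$ be any polynomial map of degree at most $D\ge1$. Then*

$$
\mathbb E\big\|\mathbb E[\boldsymbol Z\mid F(\boldsymbol Z)]\big\|_2^2\le CD^8\,m\log(2mD). \tag{5}
$$

The left side is the variance recovered by the best decoder. It is also the trace of the Fisher information that $F$ retains about the Gaussian mean. It equals $m$ for a linear map of rank $m$, so (5) is tight up to a logarithm for fixed $D$.

## V. Conclusion and Discussion

For Gaussian data with $n\ge d$, and within the ranges of Corollary 8, we have determined up to logarithmic factors the signal strength at which nonadaptive measurements of each order $q\ge2$ attain the oracle rate. Its exponent depends on how many samples a term couples, and it is unchanged by infinite precision or a larger constant degree.

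Several questions remain open. For $n<d$, the lower bound involves $nd/m$ while the upper bound involves $d^2/m$. For even $q$ below the oracle threshold, our upper bound covers magnitudes only. Adaptive measurements are outside the model, and we have not optimized the power of $D$ in (5).

## Appendix A: Proof of Theorem 10

We may assume $D\ge2$. We use two classical facts.

- **Bézout's bound.** A system of $k$ polynomial equations of degree at most $D$ in $k$ unknowns has at most $D^k$ nonsingular solutions.
- **The Brudnyi–Ganzburg inequality [14].** If $P$ is a polynomial of degree at most $h$, and $E$ is a subset of positive measure of a convex body $\mathbb B\subset\mathbb R^k$, then $\sup_{\mathbb B}|P|\le(4k\operatorname{vol}\mathbb B/\operatorname{vol}E)^h\sup_E|P|$.

We first show that few polynomials cannot localize a random point. Step 1 uses a polar variety, as in quantitative Sard theory [15].

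**Lemma 11.** *Let $\boldsymbol u$ be uniform on the unit ball $\mathbb B\subset\mathbb R^k$. Let $H:\mathbb R^k\to\mathbb R^r$ be polynomial of degree at most $D$, and put $\epsilon=1/(1600D^3)$. For every Borel map $\varphi$,*

$$
\mathbb P\{\|\varphi(H(\boldsymbol u))-\boldsymbol u\|_2<\epsilon\}\le5k\,e^{-k/(rD)}.
$$

*Proof.* The claim is trivial unless $k\ge rD\log(5k)$. We may thus assume $k\ge2r$ and $k^{r/2}\le e^{k/2}$. For $|I|=r$, let $J_I$ be the Jacobian minor of $H$ in the variables $\boldsymbol u_I$. Put $J^*=\max_I\max_{\mathbb B}|J_I|$, and assume for now that $J^*>0$.

*Step 1: the volume of the image.* We claim that

$$
\operatorname{vol}H(\mathbb B)\le2^{k+r}D^kJ^*. \tag{6}
$$

The map $\Phi(\boldsymbol u,\boldsymbol\nu)=\boldsymbol u-\sum_{a\le r}\nu_a\nabla H_a(\boldsymbol u)$ has degree at most $D$. For $\tau>0$, Sard's theorem gives a regular value $\boldsymbol o$ with $\|\boldsymbol o\|_2\le\tau$. Then $\Phi^{-1}(\boldsymbol o)$ is a smooth $r$-manifold. Let $\Gamma$ be its part where $\|\boldsymbol u\|_2\le1+2\tau$.

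Almost every $\boldsymbol y\in H(\mathbb B)$ is a regular value of $H$. For such $\boldsymbol y$, a point of $H^{-1}(\boldsymbol y)$ nearest to $\boldsymbol o$ has norm at most $1+2\tau$. Together with its Lagrange multiplier, it lies in $\Gamma$. The area formula gives

$$
\operatorname{vol}H(\mathbb B)\le\int_\Gamma|dH_1\wedge\dots\wedge dH_r|\le\sum_I\int_\Gamma|J_I|\,|d\boldsymbol u_I|.
$$

Fix $\boldsymbol u_I$. The points of $\Gamma$ above it at which the form $d\boldsymbol u_I$ is nonzero are nonsingular solutions of $\Phi=\boldsymbol o$ in the $k$ unknowns $(\boldsymbol u_{I^c},\boldsymbol\nu)$. There are at most $D^k$ of them, so $\int_\Gamma|d\boldsymbol u_I|\le D^k(2+4\tau)^r$. Summing over at most $2^k$ sets $I$ and letting $\tau\to0$ proves (6).

*Step 2: the points that can be decoded.* Choose $I$ attaining $J^*$. Since $\deg J_I\le rD$, the Brudnyi–Ganzburg inequality gives

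$$
\mathbb P\{|J_I(\boldsymbol u)|\le e^{-k}J^*\}\le4k\,e^{-k/(rD)}.
$$

Let $E\subseteq\mathbb B$ be the set where $|J_I|>e^{-k}J^*$ and $\|\varphi(H(\boldsymbol u))-\boldsymbol u\|_2<\epsilon$. The map $\boldsymbol u\mapsto(\boldsymbol u_{I^c},H(\boldsymbol u))$ has Jacobian $\pm J_I$, and it is at most $D^r$-to-one on $E$. It sends $E$ into

$$
\{(\boldsymbol v,\boldsymbol y):\ \boldsymbol y\in H(\mathbb B),\ \|\boldsymbol v-\varphi(\boldsymbol y)_{I^c}\|_2<\epsilon\}.
$$

Writing $v_j$ for the volume of the unit ball in $\mathbb R^j$, we obtain

$$
e^{-k}J^*\operatorname{vol}E\le D^rv_{k-r}\,\epsilon^{k-r}\operatorname{vol}H(\mathbb B).
$$

By (6) and $v_{k-r}/v_k\le k^{r/2}$,

$$
\mathbb P(E)\le e^k(2D)^{k+r}k^{r/2}\epsilon^{k-r}\le\big[(2eD)^{3/2}\epsilon^{1/2}\big]^k\le e^{-k}.
$$

Adding the two probabilities proves the lemma when $J^*>0$.

*Step 3: degenerate maps.* By Lusin's theorem for the law of $H(\boldsymbol u)$, it suffices to treat continuous $\varphi$. For all small $\tau\ne0$, the map $H+\tau(u_1,\dots,u_r)$ has a nonzero minor at the origin, so the bound applies to it. Since the event is defined by a strict inequality, Fatou's lemma passes the bound to $H$ as $\tau\to0$. ∎

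We now remove the dependence on the dimension. Let $\hat{\boldsymbol Z}=\mathbb E[\boldsymbol Z\mid F(\boldsymbol Z)]$. Let $\boldsymbol U$ be its direction, taken to be a fixed unit vector when $\hat{\boldsymbol Z}=\boldsymbol0$, and put $\xi=\langle\boldsymbol U,\boldsymbol Z\rangle$. Since $\|\hat{\boldsymbol Z}\|_2=\mathbb E[\xi\mid F(\boldsymbol Z)]$, we have $\mathbb E\|\hat{\boldsymbol Z}\|_2^2\le\mathbb E\xi_+^2$.

Fix $k\ge1$. Realize $\boldsymbol Z$ as $\boldsymbol G\bar{\boldsymbol u}$, where $\boldsymbol G$ is an $N\times k$ standard Gaussian matrix, $\boldsymbol u$ is independent and uniform on $\mathbb B$, and $\bar{\boldsymbol u}=\boldsymbol u/\|\boldsymbol u\|_2$. Given $\boldsymbol u$, the matrix $\boldsymbol G(\boldsymbol I-\bar{\boldsymbol u}\bar{\boldsymbol u}^\top)$ is independent of $\boldsymbol Z$. Hence

$$
\boldsymbol G^\top\boldsymbol U=\xi\bar{\boldsymbol u}+\boldsymbol\zeta,\qquad \boldsymbol\zeta\mid(\boldsymbol u,\boldsymbol Z)\sim\mathcal N(\boldsymbol 0,\boldsymbol I-\bar{\boldsymbol u}\bar{\boldsymbol u}^\top).
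$$

With conditional probability at least $1/2$, we have $\|\boldsymbol\zeta\|_2\le\sqrt{2k}$. If also $\xi\ge3\sqrt k/\epsilon$, then

$$
\hat{\boldsymbol u}=\|\boldsymbol u\|_2\frac{\boldsymbol G^\top\boldsymbol U}{\|\boldsymbol G^\top\boldsymbol U\|_2}\quad\text{satisfies}\quad\|\hat{\boldsymbol u}-\boldsymbol u\|_2\le\frac{2\|\boldsymbol\zeta\|_2}{\xi}<\epsilon.
$$

For fixed $\boldsymbol G$, let $H(\boldsymbol u)$ list $\|\boldsymbol u\|_2^2$ and the homogeneous parts of $F(\boldsymbol G\boldsymbol u)$ of degrees $1,\dots,D$. These $r=mD+1$ polynomials determine $F(\boldsymbol G\bar{\boldsymbol u})$, and hence $\hat{\boldsymbol u}$. Lemma 11 yields

$$
\mathbb P\{\xi\ge3\sqrt k/\epsilon\}\le10k\,e^{-k/(rD)}\qquad\text{for every }k\ge1.
$$

Therefore

$$
\mathbb E\xi_+^2\le\frac9{\epsilon^2}\Big(1+\sum_{k\ge1}\min\{1,10ke^{-k/(rD)}\}\Big)\le\frac{C\,rD\log(2rD)}{\epsilon^2},
$$

which proves (5). ∎

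## Appendix B: Proof of Theorem 5

We prove a Bayes lower bound with a prior that does not depend on the kernels, so we may take the kernels to be fixed.

Let $\boldsymbol Z$ be standard Gaussian of dimension at most $nd$. Let $\boldsymbol Y$ consist of $M$ functions of $\boldsymbol Z$, which are polynomials of degree at most $D$ or take values modulo $2^w$, according to the case of Assumption 3. Then

$$
\mathbb E\|\mathbb E[\boldsymbol Z\mid\boldsymbol Y]\|_2^2\le CwM. \tag{7}
$$

For polynomials, this follows from Theorem 10 if $M\le nd$ and is trivial otherwise. The finite case is the argument of [10]. For an event $E$ and a unit vector $\boldsymbol v$, Jensen's inequality gives $\exp(t\,\mathbb E[\langle\boldsymbol v,\boldsymbol Z\rangle\mid E])\le e^{t^2/2}/\mathbb P(E)$. Thus $\|\mathbb E[\boldsymbol Z\mid E]\|_2^2\le2\log(1/\mathbb P(E))$, and the left side of (7) is at most twice the entropy of $\boldsymbol Y$.

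### A. Sensitivity to One Entry

Put $p=\lfloor d/2\rfloor$ and $\mathcal E=\{1,\dots,p\}\times\{p+1,\dots,2p\}$. For $e=(i,j)\in\mathcal E$, let $\boldsymbol E_e$ have ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere.

**Lemma 12.** *Let $\boldsymbol\Sigma_0\succeq2\boldsymbol I$ and $0<\rho\le c/\ell$. For measurable functions $\psi_e$ with $|\psi_e|\le1$, put $f_e(\rho)=\mathbb E_{\boldsymbol\Sigma_0+\rho\boldsymbol E_e}\psi_e(\boldsymbol y)$. Then*

$$
\frac1{p^2}\sum_{e\in\mathcal E}f_e'(\rho)^2\le Cn\min\Big\{1,\ \frac{w\,[C\ell(1+n\rho^2)]^{q-1}}{R}\Big\}.
$$

Each derivative is evaluated at a different covariance matrix, and these matrices are easily distinguished when $n\rho^2$ is large. The proof represents all the derivatives through one conditional expectation.

*Proof. Step 1: a formula for the derivative.* Write $\boldsymbol x_t=\boldsymbol\xi_t+\boldsymbol z_t+\boldsymbol g_t$, with independent centered Gaussian terms of covariances $\boldsymbol\Sigma_0-2\boldsymbol I$, $\boldsymbol I+\rho\boldsymbol E_e$ and $\boldsymbol I$. Averaging $\psi_e(\boldsymbol y)$ over the $\boldsymbol g_t$ gives a smooth function $\Psi$ with bounded derivatives. Price's identity [16] states that $\partial_\rho\mathbb E\Psi=\sum_t\mathbb E\,\partial_{ti}\partial_{tj}\Psi$. Moving these derivatives onto the density of $\boldsymbol g_t$ gives

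$$
f_e'(\rho)=\mathbb E\Big[\psi_e(\boldsymbol y)\sum_{t=1}^ng_{ti}g_{tj}\Big]. \tag{8}
$$

In particular, $f_e'(\rho)^2\le n$, which is the first bound.

*Step 2: batches with weak signal.* Split the samples into $K\le1+C\ell n\rho^2$ nonempty batches of size at most $c_1/(\ell\rho^2)$, where $c_1$ is a small constant. Let $\Lambda_{k,e}$ be the density of the $\boldsymbol z$-variables in batch $k$ relative to the standard Gaussian law. Its logarithm is a sum of independent terms

$$
\frac{\rho(z_{ti}+z_{tj})^2}{4(1+\rho)}-\frac{\rho(z_{ti}-z_{tj})^2}{4(1-\rho)}-\frac12\log(1-\rho^2).
$$

Under either law, each term has mean $\mathcal O(\rho^2)$ and sub-exponential norm $\mathcal O(\rho)$. For small enough $c_1$ and $c$, Bernstein's inequality shows that $|\Lambda_{k,e}-1|>1/8$ has probability at most $(nd)^{-5}$ under either law.

Clip $\Lambda_{k,e}$ to $[7/8,9/8]$, and add a constant to restore mean one. The resulting density satisfies

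$$
\tfrac34\le\bar\Lambda_{k,e}\le\tfrac54,\qquad\|\bar\Lambda_{k,e}-\Lambda_{k,e}\|_{L^1}\le4(nd)^{-5}.
$$

Using these densities changes the right side of (8) by at most $4\sqrt nK(nd)^{-5}\le1/d$. Denote the modified right side by $\beta_e$.

*Step 3: one probability space for all entries.* We combine a form of rejection sampling with a splitting argument in the style of [17]. For each batch $k$, draw two independent standard Gaussian candidates $\boldsymbol z^0_{(k)},\boldsymbol z^1_{(k)}$ for its $\boldsymbol z$-variables. Also draw a fair bit $b_k$ and a uniform random variable. None of these draws depends on $e$.

If $b_k=1$, call the batch *free* and use candidate $0$. Otherwise, use the uniform variable to select a candidate $\sigma_k(e)\in\{0,1\}$, choosing $0$ with probability

$$
\tfrac12+\bar\Lambda_{k,e}(\boldsymbol z^0_{(k)})-\bar\Lambda_{k,e}(\boldsymbol z^1_{(k)})\in[0,1].
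$$

Integrating out the unused candidate shows that the selected one has density $2\bar\Lambda_{k,e}-1$. After averaging over $b_k$, the batch in use has density $\bar\Lambda_{k,e}$, as required.

Given the values $\boldsymbol z$ in use, batch $k$ is free with probability $1/(2\bar\Lambda_{k,e}(\boldsymbol z_{(k)}))$. Hence the weight $2b_k\bar\Lambda_{k,e}(\boldsymbol z^0_{(k)})$ has conditional mean one given $(\boldsymbol\xi,\boldsymbol z,\boldsymbol g)$. Writing $k(t)$ for the batch containing $t$, we get

$$
\beta_e=\mathbb E\Big[\psi_e(\boldsymbol y^e)\sum_tA^{(j)}_{ti}g_{tj}\Big],\qquad A^{(j)}_{ti}=2b_{k(t)}\bar\Lambda_{k(t),e}(\boldsymbol z^0_{(k(t))})\,g_{ti}. \tag{9}
$$

Here $\boldsymbol y^e$ is the measurement vector under the selection $\sigma(e)$. Only free batches contribute to the sum.

*Step 4: a common set of measurements.* Let $\boldsymbol Z$ collect the variables $g_{tj}$ with $t$ in a free batch and $p<j\le2p$. Let $\mathcal G$ be generated by all the other draws. Given $\mathcal G$, the vector $\boldsymbol Z$ is standard Gaussian, and every $\sigma(e)$ and $\boldsymbol A^{(j)}$ is fixed.

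Regard the measurements as a function of an arbitrary selection $\sigma$. A kernel involving no free sample does not depend on $\boldsymbol Z$. A kernel involving a free sample depends on at most $q-1$ selection bits. Expanding the latter kernels multilinearly gives

$$
\boldsymbol y(\sigma)=\boldsymbol y_0(\sigma)+\sum_{|J|\le q-1}\boldsymbol Y_J(\boldsymbol Z)\prod_{k\in J}\sigma_k, \tag{10}
$$

where the function $\boldsymbol y_0$ is $\mathcal G$-measurable. The coefficients are integer combinations of kernel values, so (10) is valid in both cases of Assumption 3.

The collection $\boldsymbol Y=(\boldsymbol Y_J)$ has $M\le m(K+1)^{q-1}$ components and does not depend on $e$. Together with $\mathcal G$, it determines every $\boldsymbol y^e$. Let $\hat{\boldsymbol Z}=\mathbb E[\boldsymbol Z\mid\mathcal G,\boldsymbol Y]$, extended by zero outside the free batches. By (7),

$$
\mathbb E\big[\|\hat{\boldsymbol Z}\|_{\rm F}^2\mid\mathcal G\big]\le Cwm(K+1)^{q-1}.
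$$

We may replace $g_{tj}$ by $\hat Z_{tj}$ in (9). Squaring and summing gives

$$
\sum_e\beta_e^2\le\mathbb E\sum_j\|\boldsymbol A^{(j)\top}\hat{\boldsymbol Z}_{\cdot j}\|_2^2\le Cwm(K+1)^{q-1}\,\mathbb E\max_j\|\boldsymbol A^{(j)}\|_{\rm op}^2.
$$

Given the bits $b_k$ and the candidates, each $\boldsymbol A^{(j)}$ is an $n\times p$ matrix of independent centered Gaussians with standard deviations at most $5/2$. Its norm exceeds $C(\sqrt n+\sqrt p+u)$ with probability at most $2e^{-u^2}$ [18, Theorem 4.4.5]. A union bound shows that the last expectation is at most $C(n+d)$. Since $m(n+d)/d^2\le2n/R$ and $|f_e'(\rho)-\beta_e|\le1/d$, the lemma follows. ∎

### B. From Sensitivity to Risk

Let $\mathcal I$ be the right side of Lemma 12 at $\rho=2\theta$, and set $\delta=\min\{\theta,1/(4\sqrt{\mathcal I})\}$. For $\boldsymbol\Sigma_0\succeq2\boldsymbol I$, let ${\rm TV}_e$ be the total variation distance between the laws of $\boldsymbol y$ under $\boldsymbol\Sigma_0+\theta\boldsymbol E_e$ and $\boldsymbol\Sigma_0+(\theta+\delta)\boldsymbol E_e$. Apply Lemma 12 to indicators attaining these distances, and integrate over $\rho$. This gives

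$$
\sum_{e\in\mathcal E}{\rm TV}_e\le p^2\delta\sqrt{\mathcal I}\le p^2/4. \tag{11}
$$

Put $\pi=s/(64p^2)$, and note that $s\le d^2\le5p^2$. Independently for each $e$, let $\omega_e=0$ with probability $1-\pi$. Otherwise, let $\omega_e$ be uniform on $\{\pm\theta,\pm(\theta+\delta)\}$. Set $\boldsymbol\Sigma(\omega)=3\boldsymbol I+\sum_e\omega_e\boldsymbol E_e$.

Call $\omega$ *good* if it has at most $s/16$ nonzero coordinates and $\|\sum_e\omega_e\boldsymbol E_e\|_{\rm op}\le1/2$. The matrix Bernstein inequality [19] bounds the expected norm of a sum of independent centered symmetric matrices by $C(\sqrt{v\log d}+a\log d)$. Here $a$ bounds the norm of each summand, and $v$ is the norm of the sum of their second moments. In our case $a\le2\theta$ and $v\le4\theta^2s/d$, so Assumption 4 makes the expected norm at most $1/8$. By Markov's inequality, $\omega$ is good with probability at least $1/2$.

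If $\omega$ is good and $\omega_e=0$, then $\boldsymbol\Sigma(\omega)+\theta\boldsymbol E_e$ and $\boldsymbol\Sigma(\omega)+(\theta+\delta)\boldsymbol E_e$ both lie in $\mathcal C(s,\theta)$. They have the same support and signs. Integrating $(x-\theta)^2+(x-\theta-\delta)^2\ge\delta^2/2$ against the minimum of the two laws shows that the two risks for entry $e$ sum to at least $\delta^2(1-{\rm TV}_e)/2$.

Each of these two matrices has prior probability at least $\pi/4$ times that of $\boldsymbol\Sigma(\omega)$. Summing over $e$, the worst-case risk is at least

$$
\frac\pi4\cdot\frac{\delta^2}2\ \mathbb E\Big[\mathbf 1\{\omega\text{ good}\}\sum_{e:\,\omega_e=0}(1-{\rm TV}_e)\Big].
$$

By (11), the inner sum is at least $p^2-s/16-p^2/4\ge p^2/4$ for good $\omega$. The risk is therefore at least $cs\delta^2$, which is (3). Both tested values are positive, so the same proof applies to $|\boldsymbol\Sigma^\star|$. ∎

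## Appendix C: Proof of Theorem 7

The hypotheses give $k\ge s$ and $1\le\kappa^2\le C\ell d^2/m$. By Bernstein's inequality and (2), with probability at least $1-3(nd)^{-3}$,

$$
\|\boldsymbol S-\boldsymbol\Sigma^\star\|_{\max}\le\varepsilon,\quad\|\boldsymbol V-\boldsymbol S^{\circ q}\|_{\max}\le\kappa\varepsilon^q=\lambda^q,\quad\|\boldsymbol V'-\boldsymbol S^{\circ q'}\|_{\max}\le\kappa\varepsilon^{q'}.
$$

The complementary event contributes at most $Cs/n$ to the risk, because all entries are bounded by $4$. We work on the displayed event. We may ignore the clipping at $4$, since it only reduces the error.

Off the support, $|V_{ij}|\le\varepsilon^q+\lambda^q\le2\lambda^q$, so the estimate is zero. On the support, a discarded entry has $|S_{ij}|\le3\lambda$ and hence $|\Sigma^\star_{ij}|\le4\lambda$. A retained entry satisfies $\big||\hat\Sigma_{ij}|-|S_{ij}|\big|\le\lambda$. Define $\delta=\lambda(4\lambda/\theta)^{q-1}$, so that

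$$
\delta^2=\varepsilon^2\kappa^2(4\varepsilon/\theta)^{2(q-1)}\le\Delta/n.
$$

If $\theta\le4\lambda$, each magnitude error is at most $4\lambda\le4\delta$.

If $\theta>4\lambda$, no support entry is discarded, and $|S_{ij}|\ge3\theta/4$ on the support. The inequality $|a-b|\le|a^q-b^q|/b^{q-1}$ for $a\ge0$, $b>0$ then gives $\big||\hat\Sigma_{ij}|-|S_{ij}|\big|\le\delta$.

In both cases, each magnitude error on the support is at most $4\delta+|S_{ij}-\Sigma^\star_{ij}|$. Since $\mathbb E(S_{ij}-\Sigma^\star_{ij})^2\le32/n$, this proves (4).

The same estimates hold for signed errors whenever each retained entry has the sign of $S_{ij}$. For odd $q$, this follows from $\boldsymbol V'=\boldsymbol V$ and $|V_{ij}|>2\lambda^q$.

For even $q$ with $\Delta\le1$, we have $\delta\le n^{-1/2}\le\varepsilon$, and hence $\kappa(4\varepsilon/\theta)^{q-1}\le1$. Thus $\varepsilon\le\theta/4$, and on the support,

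$$
\kappa\varepsilon^{q-1}\le(\theta/4)^{q-1}<|S_{ij}|^{q-1}.
$$

Since $q'=q-1$ is odd, $V'_{ij}$ has the sign of $S_{ij}$. ∎
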